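# Fast Fading Wiretap Channels with One Transmit Antenna: Energy per Secret Bit, Positivity, and When Gaussian Signaling Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fast fading Gaussian wiretap channels with one transmit antenna and arbitrary fading laws of finite mean power. Both receivers know the fading and any side information held by the transmitter. We do not assume degradedness, and all rates are semantically secure.

Our first result is the secrecy capacity per unit energy of every such channel. Without channel state information at the transmitter (CSIT), it is
$$\frac12\sup_{0\le a\le b}\int_a^b\big(\mathbb P[S_T>s]-\mathbb P[S_E>s]\big)\,ds ,$$
where $S_T$ and $S_E$ are the power gains of the intended receiver and the eavesdropper. Consequently, the secrecy capacity is positive at every power unless the main channel is a degraded version of the eavesdropper's. We show that this consequence fails with two transmit antennas.

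Our second result is a necessary and sufficient condition, at every power, for white Gaussian signaling with power control, bursting and artificial noise to be optimal. It gives the exact secrecy capacity of a class of non-degraded channels. It also shows that the standard Gaussian rate for main-channel CSIT is strictly below capacity whenever the capacity is positive and the eavesdropper's gain is independent and unbounded.

For a constant main gain we further find the second-order term at low power, when the eavesdropper's gain falls on both sides of the main gain and has no atom there. On the real channel we prove that optimal inputs are discrete, when her gain can exceed the main gain but her mean gain does not.

## I. Introduction

Fading can give a legitimate receiver an advantage over an eavesdropper whose channel is better on average. A transmitter that observes both channels uses this advantage by waiting for favorable moments. A passive eavesdropper, however, does not report her channel. The transmitter must then work from a comparison of two probability distributions, and usually neither dominates the other.

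Three basic questions arise. Is secret communication possible at all? How much energy does a secret bit cost? Are the usual Gaussian codebooks optimal? We answer all three for a transmitter with one antenna.

### A. Background - Security Metrics

The wiretap channel [2], [3] was first studied with the leakage about a uniform message normalized by the block length. Semantic security [4] requires the unnormalized leakage to vanish for all message distributions. Our achievability results hold under semantic security and our converses hold under the original weak metric.

### B. Background - Fading Channels

In fast fading, the gains are drawn afresh at each channel use. Following [1], we speak of *No-CSIT*, *partial CSIT* and *full CSIT* when the transmitter observes neither gain, only the main gain, or both gains. We treat these together, along with quantized or noisy public feedback of the gains.

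### C. Related Work

Our starting point is the work of Kubischta, Pavlicek and Karmakar [1], who use universal hashing to obtain semantically secure rates on fading channels. With full CSIT their rate is the capacity found in [5]. With partial CSIT it is the Gaussian rate of Bloch and Laneman [6]. With No-CSIT it is $C_T-C_E$, the difference of the point-to-point capacities, and they ask whether power allocation can reduce the penalty $C_E$.

For No-CSIT, $C_T-C_E$ is the secrecy capacity when the eavesdropper is stochastically degraded [7], [8]. Lin and Jorswieck [7] also give an upper bound, a layered scheme, and sufficient conditions for a positive rate. Recently, Leroy, Arbi, Geller and Rioul [9, Thm. 5] proved that Gaussian inputs are optimal when the main channel is less noisy. We show that for one antenna this hypothesis is equivalent to degradedness, and we find the exact condition, which is strictly weaker.

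For partial CSIT, the capacity is known when coherence intervals are arbitrarily long [10]. That scheme needs a long codeword inside each fade. For a constant main gain and a fast Rayleigh eavesdropper, Li, Yates and Trappe [11] obtained positive rates using artificial noise and bursting. Examples in which finite constellations beat Gaussian inputs appear in [9], [11].

Secrecy per unit cost was studied in [12], and the low-power regime with CSIT in [13]. To our knowledge, neither the energy per secret bit nor an exact positivity criterion was known for general fast fading laws.

We borrow several tools. Weighting the I-MMSE formula [14] by fading tail probabilities follows Tse and Yates [15]. Flash signaling comes from wideband communication [16], and the limit in Lemma 2 is the all-or-nothing behavior of sparse signals [17]. Abbe and Zheng [18] disproved Gaussian optimality on fading broadcast channels by perturbation. They use Hermite polynomials, whereas we use rare large pulses.

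### D. Summary of Results

The following hold for the model of Section II.

- *Energy per secret bit* - Theorem 1 gives its exact value for all fading laws and all levels of CSIT. A binary code followed by random thinning approaches it.
- *Positivity* - Degradedness is the only obstruction to secrecy (Corollary 1). This is false with two transmit antennas (Proposition 2).
- *Gaussian signaling* - Theorem 2 characterizes its optimality. With No-CSIT, the capacity is $C_T-C_E$ exactly when two explicit conditions hold (Corollary 2). With partial CSIT and an independent unbounded eavesdropper gain, a positive capacity strictly exceeds the best Gaussian rate (Corollary 3).
- *Constant main gain* - Under the hypotheses given in the abstract, Theorem 3 finds the exact term of order $P/\sqrt{\ln(1/P)}$, and Theorem 4 proves discreteness.

We do not obtain a closed form at finite power when the conditions of Theorem 2 fail, and we make no claim about decoding complexity.

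### E. Outline

Section II sets up the model and Section III describes the signaling scheme. Section IV states the two main theorems. Section V applies them to each level of CSIT, and Section VI treats a constant main gain and two antennas. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation and Conventions

Information is measured in nats, and $I(A\wedge B)$ denotes mutual information. The letter $N$, with or without indices, denotes standard Gaussian noise independent of everything else. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $x^+=\max(x,0)$. All alphabets are standard Borel.

### B. Channels

Fix $d\ge1$. At time $i$, Alice sends $X_i\in\mathbb R^d$, and Bob and Eve receive
$$Y_i=\sqrt{S_{T,i}}\,X_i+N_{T,i},\qquad Z_i=\sqrt{S_{E,i}}\,X_i+N_{E,i}.$$
The real channel has $d=1$ and the complex channel has $d=2$. Multiple receive antennas reduce to this model by maximal ratio combining. Rates and powers are per real dimension.

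The states $\Lambda_i=(U_i,S_{T,i},S_{E,i})$ are i.i.d., with $S_T,S_E\ge0$ of finite mean. Alice observes $U^n$, causally or not. Bob and Eve observe $\Lambda^n$. No-CSIT, partial CSIT and full CSIT correspond to $U$ constant, $U=S_T$ and $U=(S_T,S_E)$.

The fading laws enter our results only through
$$w_u(s)=\mathbb P[S_T>s\mid U=u]-\mathbb P[S_E>s\mid U=u],\qquad W_u(r)=\int_0^r w_u(s)\,ds .$$
After discarding a null set of $u$, both conditional means are finite, so $w_u$ is integrable. It is also right continuous. For Lipschitz $f$, Fubini's theorem gives
$$\langle f\rangle_u:=\mathbb E[f(S_T)-f(S_E)\mid U=u]=\int_0^\infty f'(s)\,w_u(s)\,ds. \tag{1}$$
We omit $u$ when $U$ is constant.

### C. Wiretap Codes

A code has a stochastic encoder whose expected energy is at most $ndP$ for each message. The message $M$ is independent of $\Lambda^n$. The secrecy capacity $C_s(P)$ is the supremum of the rates at which both the maximal error probability and $\max_{P_M}I(M\wedge Z^n,\Lambda^n)$ can be made to vanish.

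A *pair* is a joint law of $(V,X)$ with finite power $p=\mathbb E|X|^2/d$. For a pair, put
$$I_X(s)=\tfrac1d I(X\wedge\sqrt sX+N),\qquad J(s)=\tfrac1d I(V\wedge\sqrt sX+N).$$
The chain rule gives $J=I_X-\mathbb E_V I_{X|V}$.

A *scheme* is a triple $(Q,V,X)$ of finite power, jointly distributed with $U$ and conditionally independent of $(S_T,S_E)$ given $U$. Its *rate* is
$$\tfrac1d\big[I(V\wedge Y|Q,\Lambda)-I(V\wedge Z|Q,\Lambda)\big]=\mathbb E\langle J\rangle_U ,$$
where $J$ belongs to the conditional pair given $(U,Q)$. The variable $Q$ represents time sharing.

**Proposition 1.** *For $P>0$, $C_s(P)$ is the supremum of the rates of schemes of power at most $P$. The same value results under weak security, and also when the semantic leakage must decay exponentially.*

*Proof.* This is the Csiszár–Körner formula with a cost constraint, proved for finite alphabets in [19]. Appendix A covers the present model. ∎

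A scheme is *optimal at $P$* if it has power at most $P$ and rate $C_s(P)$. The function $C_s$ is finite, nondecreasing and concave, with $C_s(0)=0$. Hence for each $P>0$ there is $\lambda\ge0$ such that every scheme, of any rate $R'$ and power $P'$, satisfies
$$R'-\lambda P'\le C_s(P)-\lambda P. \tag{2}$$
A scheme that is optimal at $P$ attains equality in (2) and has $\lambda(P-P')=0$.

### D. Mutual Information and MMSE

Let $m_X(s)=\frac1d\mathbb E\big|X-\mathbb E[X\mid\sqrt sX+N]\big|^2$.

**Fact 1** [14]. *If $X$ has finite power, then $I_X(s)=\frac12\int_0^s m_X(t)\,dt$.*

The first part of the next lemma is a form of the single-crossing property of [20].

**Lemma 1.** *Let $X$ have power $p$ and let $m=m_X$. Then $m(s+h)\le m(s)/(1+h\,m(s))$ for $s,h\ge0$. Moreover, for each $\gamma\ge0$, the function*
$$k_\gamma(s)=p+\gamma^2s-(1+\gamma s)^2m(s)$$
*is nonnegative and nondecreasing.*

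*Proof.* See Appendix B. ∎

## III. A Flash Signaling Scheme

By (1), Alice wants $J(s)$ to grow where $w_u$ is positive and to stay flat elsewhere. We construct a pair for which the growth is confined to any prescribed interval.

### A. Flash Layer

Fix an amplitude $\Delta$. For $\theta>0$, let $F_\theta$ have independent coordinates, each equal to $\Delta$ with probability $\epsilon_\theta=e^{-\theta\Delta^2/2}$ and to $0$ otherwise. Its power is $p_\theta=\epsilon_\theta\Delta^2$.

**Lemma 2.** *For all $s\ge0$, with $N$ scalar,*
$$\mathbb E\min\Big(s+\frac{2\sqrt s}{\Delta}N,\ \theta\Big)-\frac{2\ln2}{\Delta^2}\ \le\ \frac{2I_{F_\theta}(s)}{p_\theta}\ \le\ \min\Big(s,\ \theta+\frac2{\Delta^2}\Big).$$
*In particular, the middle term tends to $\min(s,\theta)$ as $\Delta\to\infty$.*

*Proof.* See Appendix B. ∎

### B. Thinning Layer

Let $0<a<b$. The *$(a,b)$-flash pair* is defined as follows. The coordinates of $V$ are independent Bernoulli variables with mean $\epsilon_b/\epsilon_a$. The input $X$ is the coordinatewise product of $V$ with an independent copy of $F_a$. Thus the codeword selects a sparse set of slots, and Alice's private randomness decides which of them carry a pulse.

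Here $X$ has the law of $F_b$, so $J=I_{F_b}-(\epsilon_b/\epsilon_a)I_{F_a}$. Lemma 2 gives
$$\frac{J(s)}{p_b}=\frac{I_{F_b}(s)}{p_b}-\frac{I_{F_a}(s)}{p_a}\longrightarrow\frac{\min(s,b)-\min(s,a)}2 .$$
In the limit, a receiver with gain below $a$ learns nothing about $V$ per unit energy, and gain above $b$ brings no further benefit. Since $0\le J(s)/p_b\le s/2$, dominated convergence yields
$$\lim_{\Delta\to\infty}\frac{\langle J\rangle_u}{p_b}=\frac12\int_a^b w_u(s)\,ds. \tag{3}$$

## IV. Optimal Semantically Secure Rates

### A. Energy per Secret Bit

Define
$$\kappa(u)=\frac12\sup_{0\le a\le b<\infty}\int_a^b w_u(s)\,ds,\qquad \kappa^*=\operatorname*{ess\,sup}\kappa(U)\in[0,\infty].$$

**Theorem 1.** *For every channel of Section II-B,*
$$\sup_{P>0}\frac{C_s(P)}P=\lim_{P\to0}\frac{C_s(P)}P=\kappa^* .$$
*Thus the infimal energy per secret bit is $(\ln2)/\kappa^*$. It is approached by using one flash pair on a set of values of $U$ and remaining silent otherwise.*

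*Proof.* See Appendix C. ∎

*Remark.* Only one interval appears. If two positive stretches of $w$ are separated by a negative one, then $\kappa<\frac12\int w^+$. Alice cannot collect both advantages with the same energy without also paying for the stretch between them.

**Corollary 1.** *For every channel of Section II-B and every $P>0$, the following are equivalent.*

1. *$C_s(P)=0$.*
2. *Almost surely, $w_U(s)\le0$ for all $s$.*
3. *For almost every $u$, the channel $X\to(Y,S_T)$ given $U=u$ is stochastically degraded with respect to $X\to(Z,S_E)$.*

*Proof.* If 2) fails, right continuity gives $\kappa^*>0$. By Theorem 1, $C_s$ is then positive at small powers, and hence at all powers.

If 2) holds, Eve can draw $S'\le S_E$ with the conditional law of $S_T$. Scaling $Z$ and adding noise then simulates Bob's channel, as in [8]. Finally, 3) makes the rate of every scheme nonpositive by data processing. ∎

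### B. Optimality of Gaussian Schemes

In a *Gaussian scheme*, given $(U,Q)$,
$$V=\sqrt{\gamma-\eta}\,N_1,\qquad X=V+\sqrt\eta\,N_2 .$$
Here $\gamma$ and $\eta$ are functions of $(U,Q)$ with either $0\le\eta<\gamma$ or $\eta=\gamma=0$. This class includes power control, bursting, and white artificial noise of power $\eta$. The rate is $\mathbb E[g_U(\gamma)-g_U(\eta)]$, where
$$g_u(\gamma)=\big\langle\tfrac12\ln(1+\gamma s)\big\rangle_u,\qquad g_u'(\gamma)=\frac12\int_0^\infty\frac{w_u(s)}{(1+\gamma s)^2}\,ds .$$
Let $R_G(P)$ be the supremum of the rates of Gaussian schemes of power at most $P$.

For a given $u$, consider the two conditions
$$\int_0^r w_u(s)\,ds\ge0\quad\text{for all }r\ge0, \tag{A}$$
$$\int_r^\infty\frac{w_u(s)}{(1+\gamma s)^2}\,ds\ge0\quad\text{for all }r\ge0. \tag{B$_\gamma$}$$
The first says that $S_T$ dominates $S_E$ in the increasing concave order. The second says that $S_T/(1+\gamma S_T)$ dominates $S_E/(1+\gamma S_E)$ in the increasing convex order.

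**Theorem 2.** *Consider any channel of Section II-B and any $P>0$. The supremum $R_G(P)$ is attained. A Gaussian scheme with $\mathbb E\gamma\le P$ is optimal at $P$ if and only if there is $\lambda\ge0$, with $\lambda(P-\mathbb E\gamma)=0$, such that almost surely:*

1. *where $\gamma=0$, we have $\kappa(U)\le\lambda$;*
2. *where $\gamma>0$, conditions (A) and (B$_\gamma$) hold at $U$, and $g_U'(\gamma)=\lambda$;*
3. *$\eta=0$, unless $w_U\equiv0$.*

*Proof.* See Appendix D. ∎

*Remark.* By 3), whenever Gaussian artificial noise strictly improves the best Gaussian rate, the improved rate is still below capacity.

## V. Applications I - Levels of CSIT

### A. Fading: No-CSIT

Here $C_T-C_E=g(P)$. The next corollary decides when this rate from [1] can be improved.

**Corollary 2.** *Suppose that $U$ is constant and $P>0$.*

1. *$C_s(P)=C_T-C_E$ if and only if (A) and (B$_P$) hold.*
2. *Otherwise, either $C_s(P)=0$ or $R_G(P)<C_s(P)$.*
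3. *The main channel is less noisy, meaning that $\langle J\rangle\ge0$ for all pairs, if and only if $w\ge0$.*

*Proof.* See Appendix D. ∎

*Example.* Let $S_T$ equal $1$ or $3$ with equal probability. Let $S_E$ equal $0$ with probability $1/4$ and $2$ otherwise. Then $w$ takes the values $\frac14,-\frac14,\frac12$ on $[0,1)$, $[1,2)$, $[2,3)$, so neither channel is less noisy than the other.

Condition (A) holds. Condition (B$_P$) need only be checked at $r=1$, where it reads $2(1+P)\ge1+3P$. Therefore $C_s(P)=C_T-C_E$ precisely when $P\le1$. If the gain $3$ is replaced by $4$, equality holds at every power.

*Remark.* If $w$ changes sign exactly once, then (A) or (B$_P$) fails. Two distinct gamma densities cross at most twice, so their tails cross at most once. For Nakagami fading, or i.i.d. Rayleigh fading with any numbers of receive antennas, it follows that $R_G(P)=C_s(P)$ only when one channel is degraded with respect to the other.

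### B. Fading: Partial CSIT

**Corollary 3.** *Let $U=S_T$ and let $S_E$ be independent of $S_T$. Then $\kappa^*=\frac12\mathbb E(b^*-S_E)^+$, where $b^*=\operatorname{ess\,sup}S_T$. If $S_E$ is unbounded and $\mathbb P[S_T>S_E]>0$, then $R_G(P)<C_s(P)$ for every $P>0$.*

*Proof.* We have $w_u(s)=\mathbb P[S_E\le s]$ for $s<u$ and $w_u(s)=-\mathbb P[S_E>s]$ for $s\ge u$. Hence $\kappa(u)=\frac12\mathbb E(u-S_E)^+$.

If $S_E$ is unbounded, (B$_\gamma$) fails at $r=u$ for all $u$ and $\gamma$. An optimal Gaussian scheme would therefore be silent, while $C_s(P)>0$ by Corollary 1. Since $R_G(P)$ is attained, it is smaller than $C_s(P)$. ∎

The partial CSIT rate of [1], [6] is at most $R_G(P)$. Under Rayleigh, Rician or Nakagami fading it is therefore below capacity at every power.

### C. Fading: Full CSIT

Here $w_u$ has constant sign. Conditions (A) and (B$_\gamma$) hold exactly when $S_T\ge S_E$, and Theorem 2 reduces to the power allocation conditions of [5].

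## VI. Applications II - Finer Structure

### A. Constant Main Gain

Let $U$ be constant and $S_T=b$. This is the channel of [11], and also the subchannel into which [1] decomposes partial CSIT. Its capacity per unit energy is $\kappa=\frac12\mathbb E(b-S_E)^+$.

*Example.* Let $S_E$ be exponential with mean $1$ and let $b=0.1$. Then $\kappa=(b-1+e^{-b})/2>2.41\times10^{-3}$.

A Gaussian scheme achieves at most $\sup_\gamma g'(\gamma)^+$ nats per unit energy. Put $x=\ln(1+\gamma)$. The bound $\mathbb E(1+\gamma S_E)^{-1}\le x/\gamma$ from [21, 5.1.20] gives
$$2\gamma g'(\gamma)\le \frac x\gamma-\frac1{1+\gamma b}.$$
Positivity requires $b>1/x-1/\gamma\ge1/(x+2)$, where we used $\gamma\ge x+x^2/2$. Thus $x>8$ and $g'(\gamma)\le x/(2\gamma^2)<4.51\times10^{-7}$. Every Gaussian scheme therefore spends at least 37 dB more energy per secret bit than necessary.

With long coherence intervals, the rate in [10] is $\frac12\mathbb E\big(\ln\frac{1+bP}{1+S_EP}\big)^+=\kappa P-O(P^2)$. Fast fading has the same first-order term, but approaches it much more slowly.

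**Theorem 3.** *Let $U$ be constant and $S_T=b>0$. Suppose that $\mathbb P[S_E=b]=0$ and $q=\mathbb P[S_E>b]\in(0,1)$. Then, as $P\to0$,*
$$C_s(P)=\frac P2\,\mathbb E(b-S_E)^+-\Big(b\,\varphi\big(\Phi^{-1}(q)\big)+o(1)\Big)\frac{P}{\sqrt{2\ln(1/P)}} .$$

*Proof.* See Appendix E. ∎

The next result holds at every power, with no amplitude constraint.

**Theorem 4.** *Let $d=1$, $U$ be constant and $S_T=b$. Suppose that $\mathbb ES_E\le b$ and $\mathbb P[S_E>b]>0$. For every $P>0$, there is an optimal scheme with $V=X$. In every optimal scheme, the conditional support of $X$ given $Q$ almost surely has finitely many points in each bounded interval.*

*Proof.* See Appendix F. ∎

### B. Two Transmit Antennas

Now let $X\in\mathbb R^2$ with No-CSIT. Each receiver observes $G$ and $G^{1/2}X+N$, where $G$ is its own random gain matrix.

**Proposition 2.** *Let Bob's matrix be $\operatorname{diag}(\frac12,0)$, $\operatorname{diag}(0,\frac12)$ or $0$, with probabilities $\frac38,\frac38,\frac14$. Let Eve's be $\operatorname{diag}(1,1)$ or $\operatorname{diag}(\frac25,\frac25)$, with probabilities $\frac58,\frac38$. Then Bob's channel is not degraded with respect to Eve's, yet the secrecy capacity is zero at every power.*

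*Proof.* See Appendix G. ∎

## VII. Future Work

Proposition 2 shows that a positivity criterion for several transmit antennas must use an order weaker than degradedness. We do not know an explicit description of it. We also do not know whether the discreteness in Theorem 4 persists when $\mathbb ES_E>b$, where randomizing between $V$ and $X$ may help.

## VIII. Conclusion

For one transmit antenna, we have determined when fast fading permits secret communication, the least energy per secret bit, and when Gaussian schemes are optimal. Each answer is expressed through integrals of the difference between two tail probabilities.

## Appendix A: Proof of Proposition 1

*Converse.* Take a uniform message and put $Q_i=(Y^{i-1},Z_{i+1}^n,(\Lambda_j)_{j\ne i})$. Fano's inequality and weak security give the inequality below. The equality follows by telescoping $I(M\wedge Y^i,Z_{i+1}^n|\Lambda^n)$.
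$$\begin{aligned}ndR-o(n)&\le I(M\wedge Y^n|\Lambda^n)-I(M\wedge Z^n|\Lambda^n)\\&=\sum_i\big[I(M\wedge Y_i|Q_i,\Lambda_i)-I(M\wedge Z_i|Q_i,\Lambda_i)\big].\end{aligned}$$
Given $U_i$, the triple $(Q_i,M,X_i)$ is independent of the gains and noises at time $i$. Including a uniform time index in $Q$ produces a scheme of power at most $P$ and rate at least $R-o(1)$.

*Achievability.* The supremum in the proposition is concave in $P$ by time sharing. It is thus enough to treat a scheme of positive rate and power less than $P$.

Generate $Q$ from $(U,Q_0)$ and $V$ from $(U,Q,V_0)$, where $Q_0,V_0$ are independent uniform variables. For now, let $Q_0^n$ be public. This gives memoryless channels from $V_0$ to $(Y,\Lambda,Q_0)$ and to $(Z,\Lambda,Q_0)$, which use $U$ causally. Their mutual informations are $I_T=I(V\wedge Y|Q,\Lambda)$ and $I_E=I(V\wedge Z|Q,\Lambda)$.

Draw $e^{n(I_T-\delta)}$ i.i.d. codewords and split them into bins of size $K=e^{n(I_E+\delta)}$. Alice sends a uniform word from the bin of her message. Bob's average error tends to zero by the channel coding theorem.

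Let $\imath$ be Eve's information density. As in [22], Jensen's inequality bounds the expected divergence of a bin's output law from the i.i.d. output law by
$$\mathbb E\ln\big(1+K^{-1}e^{\imath_1+\dots+\imath_n}\big)\le\rho^{-1}K^{-\rho}\big(\mathbb Ee^{\rho\imath}\big)^n,\qquad0<\rho\le1 .$$
This decays exponentially for small $\rho$, provided that some positive exponential moment of $\imath$ is finite.

To check this, take $\rho=1/(d+1)$ and let $\omega$ be the density of $Z$ given $(\Lambda,Q)$. All conditional output densities are at most $1$, so $\mathbb Ee^{\rho\imath}\le\mathbb E\int\omega^{1-\rho}$. With $t=\mathbb E[|Z|^2\mid\Lambda,Q]\ge1$, Hölder's inequality gives
$$\int\omega^{1-\rho}\le2^{1-\rho}\Big(\int(1+|z|^2/t)^{-d}dz\Big)^{\rho}\le c_d\sqrt t .$$
By Cauchy–Schwarz, $\mathbb E\sqrt t<\infty$, since $S_E$ and $|X|^2$ have finite means.

By Markov's inequality and the $L^1$ law of large numbers, there is a realization of the codebook and of $Q_0^n$ for which half the messages have vanishing error, exponentially small divergence, and expected energy at most $ndP$. Keep these messages. For every $P_M$, the leakage is at most the largest of their divergences from the common reference law. ∎

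## Appendix B: Proof of Lemma 1 and Lemma 2

### Proof of Lemma 1

An observation at gain $s+h$ is equivalent to one at gain $s$ together with $Y'=\sqrt hX+N'$. Let $\hat X$ be the conditional mean given the former. The estimator $\hat X+c(Y'-\sqrt h\hat X)$ has normalized error $(1-c\sqrt h)^2m(s)+c^2$. Minimizing over $c$ gives
$$m(s+h)\le\mu(h):=\frac{m(s)}{1+h\,m(s)}.$$
It follows that
$$k_\gamma(s+h)\ge p+\gamma^2(s+h)-\big(1+\gamma(s+h)\big)^2\mu(h).$$
The right side equals $k_\gamma(s)$ at $h=0$. Since $\mu'=-\mu^2$, its derivative in $h$ is $\big[\gamma-(1+\gamma(s+h))\mu(h)\big]^2\ge0$. Finally, $k_\gamma(0)=p-m(0)\ge0$. ∎

### Proof of Lemma 2

By independence of the coordinates, we may take $d=1$. The upper bound follows from $I_{F_\theta}(s)\le sp_\theta/2$ and $I_{F_\theta}(s)\le H(F_\theta)\le\epsilon_\theta(1+\ln(1/\epsilon_\theta))$.

For the lower bound, let $\omega_1$ be the output density given a pulse, and let $\omega$ be the unconditional density. Given a pulse, the log-likelihood ratio of pulse to silence is $\ell=s\Delta^2/2+\sqrt s\Delta N$. Also,
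$$\omega/\omega_1=\epsilon_\theta+(1-\epsilon_\theta)e^{-\ell}\le2\max(\epsilon_\theta,e^{-\ell}).$$
Hence $I_{F_\theta}(s)\ge\epsilon_\theta D(\omega_1\|\omega)\ge\epsilon_\theta\big[\mathbb E\min(\ell,\theta\Delta^2/2)-\ln2\big]$. Divide by $p_\theta/2$. ∎

## Appendix C: Proof of Theorem 1

The supremum equals the limit by concavity.

*Converse.* Take a pair of power $p$, and let $m=m_X$ and $\tilde m=\mathbb E_Vm_{X|V}$. Both functions are nonincreasing, and $0\le\tilde m\le m\le p$. By Fact 1,
$$2J'(s)=m(s)-\tilde m(s)=\int_0^p\mathbf 1\{\tilde m(s)\le t<m(s)\}\,dt .$$
Let $a_t\le b_t$ be the lengths, possibly infinite, of $\{\tilde m>t\}$ and $\{m>t\}$. As a function of $s$, the indicator is that of an interval with endpoints $a_t$ and $b_t$. By (1) and Fubini's theorem,
$$\langle J\rangle_u=\frac12\int_0^p\big[W_u(b_t)-W_u(a_t)\big]dt\le\kappa(u)\,p. \tag{4}$$
Averaging over $(U,Q)$ gives $C_s(P)\le\kappa^*P$.

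*Achievability.* There is nothing to prove if $\kappa^*=0$, so let $0<c<\kappa^*$. The supremum defining $\kappa(u)$ may be restricted to rational $0<a<b$. For some such $a,b$, the event $\mathcal E=\{\frac12\int_a^bw_U>c\}$ therefore has positive probability.

Use the $(a,b)$-flash pair on $\mathcal E$ and silence elsewhere. By (3) and dominated convergence, the ratio of rate to power tends to $\mathbb E[\frac12\int_a^bw_U\mid\mathcal E]>c$. ∎

## Appendix D: Proof of Theorem 2 and Corollary 2

For $k\ge0$ with $vk$ integrable, we have $\int vk=\int_0^\infty\big(\int_{\{k>t\}}v\big)dt$. Whenever the integrals converge absolutely, this gives two implications:
$$\text{(A)}\ \Longrightarrow\ \int w_u\,k\ge0\quad\text{for nonincreasing }k\ge0, \tag{5}$$
$$\text{(B}_\gamma)\ \Longrightarrow\ \int\frac{w_u(s)\,k(s)}{(1+\gamma s)^2}\,ds\ge0\quad\text{for nondecreasing }k\ge0. \tag{6}$$
For $\gamma>0$, integration by parts also gives
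$$g_u(\gamma)=\frac12\int_0^\infty\frac{\gamma^2W_u(r)}{(1+\gamma r)^2}\,dr,\qquad g_u'(\gamma)=\int_0^\infty\frac{\gamma W_u(r)}{(1+\gamma r)^3}\,dr. \tag{7}$$
Under (A), both quantities are strictly positive unless $w_u\equiv0$.

### Proof of Theorem 2

*Attainment.* Regard $g_U$ as a random element of $C[0,\infty)$, with locally uniform convergence. Along a maximizing sequence, the laws of $(g_U,\gamma,\eta)$ are tight. Pass to a weak limit.

The map $(g,\gamma,\eta)\mapsto g(\gamma)-g(\eta)$ is continuous. Its values along the sequence are uniformly integrable, being bounded in absolute value by $\ln(1+\gamma)+\mathbb E[S_T+S_E|U]$. So the rates converge, and the limit has $\mathbb E\gamma\le P$ by Fatou's lemma. Draw $Q=(\gamma,\eta)$ from the limiting conditional law given $g_U$, and remain silent when $\eta=\gamma$. This scheme attains $R_G(P)$.

*Sufficiency.* Fix $(u,\gamma)$ satisfying 1) or 2). We claim that every pair of power $p$ obeys
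$$\langle J\rangle_u-\lambda p\le g_u(\gamma)-\lambda\gamma. \tag{8}$$
For $\gamma=0$, this follows from (4). For $\gamma>0$, applying (5) with $k=\tilde m$ gives $\langle J\rangle_u\le\langle I_X\rangle_u$. Next, Fact 1 and (1) give
$$g_u(\gamma)+g_u'(\gamma)(p-\gamma)-\langle I_X\rangle_u=\frac12\int_0^\infty\frac{w_u(s)\,k_\gamma(s)}{(1+\gamma s)^2}\,ds .$$
The right side is nonnegative by Lemma 1 and (6). This proves (8).

Couple any competing scheme of power $P'\le P$ with the Gaussian scheme, independently given $U$. By (8), its rate is at most $\mathbb Eg_U(\gamma)+\lambda(P'-\mathbb E\gamma)\le\mathbb Eg_U(\gamma)$. By 3), this is the rate of the Gaussian scheme.

*Necessity.* Take $\lambda$ from (2). Consider any alternative pair that depends measurably on $(U,Q)$ and whose power $p$ has finite mean. Then, almost surely,
$$\langle J\rangle_U-\lambda p\le g_U(\gamma)-g_U(\eta)-\lambda\gamma. \tag{9}$$
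Otherwise, switching to the alternative where (9) fails would violate (2). We use only countably many alternatives, with $a,b,\theta$ rational and $\Delta$ an integer. All instances of (9) therefore hold outside a single null set.

Where $\gamma=0$, flash pairs and (3) give $\kappa(U)\le\lambda$. Now fix a point with $\gamma>0$ and $U=u$.

*Step 1.* Reduce the variance of $V$ by $(\gamma-\eta)/j$ and let $j\to\infty$. Then (9) gives $g_u'(\gamma)\ge\lambda$.

*Step 2.* Add the same independent flash $F_\theta$ to $V$ and to $X$. The power increases by $p_\theta$. With $\tau(s)=s/(1+\gamma s)$, the chain rule gives
$$I_{X+F_\theta}(s)=\tfrac12\ln(1+\gamma s)+I_{F_\theta}(\tau(s)).$$
The artificial noise is unchanged, so (9) reads $\langle I_{F_\theta}\circ\tau\rangle_u\le\lambda p_\theta$. Lemma 2 and dominated convergence give $\frac12\langle\min(\tau,\theta)\rangle_u\le\lambda$. By continuity we may set $\theta=\tau(r)$, obtaining
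$$\frac12\int_0^r\frac{w_u(s)}{(1+\gamma s)^2}\,ds\le\lambda\qquad\text{for all }r.$$
Letting $r\to\infty$ and using Step 1 shows that $g_u'(\gamma)=\lambda$. Subtracting the last display from this equality gives (B$_\gamma$).

*Step 3.* The alternative $V=X$ gives $g_u(\eta)\le0$. On the other hand, $k(s)=\eta(1+\gamma s)^2/(1+\eta s)$ is nondecreasing, so (6) gives $g_u(\eta)\ge0$. Hence $g_u(\eta)=0$.

*Step 4.* Let $T$ be uniform on $[0,1]^d$ and independent of $F_\theta$. The density of $T+F_\theta$ is at most $1$ and is supported on $[0,\Delta+1]^d$. Let $\alpha>0$ be the minimum of the Gaussian density of $X$ on this cube.

We can then generate $X$ as $T+F_\theta$ with probability $\alpha$, and from a residual law otherwise. Take $V=(1,T)$ in the first case and $V=(0,X)$ in the second. This pair has power $\gamma$ and
$$J(s)=\tfrac12\ln(1+\gamma s)-\alpha I_{F_\theta}(s).$$
By Step 3 and (9), $\langle I_{F_\theta}\rangle_u\ge0$. Lemma 2 now gives $W_u(\theta)\ge0$, and (A) follows by continuity. Finally, (7) and $g_u(\eta)=0$ give 3). ∎

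### Proof of Corollary 2

1) Apply Theorem 2 with $\gamma=P$ and $\eta=0$. Condition (B$_P$) at $r=0$ ensures that $\lambda=g'(P)\ge0$.

2) Suppose that $R_G(P)=C_s(P)>0$, and take an optimal Gaussian scheme. Then $\gamma>0$ with positive probability, so (A) holds. Also $w\not\equiv0$, so (7) gives $\lambda>0$ and hence $\mathbb E\gamma=P$. Thus (B$_\gamma$) holds for some $\gamma\ge P$. Applying (6) with $k(s)=\mathbf 1\{s\ge r\}(1+\gamma s)^2/(1+Ps)^2$ gives (B$_P$).

3) If $w\ge0$, then $\langle J\rangle\ge0$ because $J$ is nondecreasing. Otherwise $\int_a^bw<0$ for some $0<a<b$, and (3) provides a pair with $\langle J\rangle<0$. ∎

## Appendix E: Proof of Theorem 3

The converse rests on the following lemma. It shows that at low power, mutual information is nearly linear in the input law.

**Lemma 3.** *Let $X\in\mathbb R^d$ have mean zero and $\mathbb E|X|^2\le\varepsilon$. Put $L=\ln(1/\varepsilon)$ and $\ell=|X|^2/2+X\cdot N$. As $\varepsilon\to0$, uniformly in the law of $X$,*
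$$I(X\wedge X+N)=\mathbb E\min(\ell,L)+O\Big(\frac{\varepsilon\ln L}L\Big).$$

*Proof.* Let $Y=X+N$ and $D=D(P_Y\|P_N)$. Since $I(X\wedge Y)=\mathbb E\ell-D$, we must compare $D$ with $\mathbb E(\ell-L)^+$. Define
$$\Omega=\{|X|^2>L/2\},\qquad\nu=\mathbb P[\Omega]\le2\varepsilon/L,\qquad D_0=\mathbb E\big[\mathbf 1_\Omega(|Y|^2/2-L)^+\big].$$
Outside $\Omega$ we have $(\ell-L)^+\le(X\cdot N-3L/4)^+\le(X\cdot N)^2/(3L)$. Also $|Y|^2/2-\ell=|N|^2/2$. Therefore $\mathbb E(\ell-L)^+=D_0+O(\varepsilon/L)$, and it remains to compare $D$ with $D_0$.

*Lower bound.* Let $f(y)=\big(|y|^2/2-L-\ln L-(d+1)\ln(1+|y|)\big)^+$. Then $\mathbb Ee^{f(N)}\le1+O(\varepsilon/L)$. The variational inequality $D\ge\mathbb Ef(Y)-\ln\mathbb Ee^{f(N)}$ gives
$$D\ge D_0-\nu\ln L-(d+1)\,\mathbb E[\mathbf 1_\Omega\ln(1+|Y|)]-O(\varepsilon/L).$$
We have $\ln(1+|Y|)\le\ln(1+|X|)+|N|$, and $\ln(1+r)/r^2$ decreases in $r$. The remaining expectation is therefore $O(\varepsilon\ln L/L)$.

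*Upper bound.* Write $dP_Y/dP_N=1+\alpha+\beta$, where $\beta(y)=\mathbb E[\mathbf 1_\Omega e^{X\cdot y-|X|^2/2}]$. Under $P_N$, the means of $\alpha$ and $\beta$ are $-\nu$ and $\nu$. With an independent copy $(X',\Omega')$,
$$\mathbb E\alpha(N)^2=\nu^2+\mathbb E\big[\mathbf 1_{\Omega^c}\mathbf 1_{\Omega'^c}(e^{X\cdot X'}-1)\big]\le\nu^2+\nu\varepsilon+\varepsilon^2e^{L/2}=O(\varepsilon/L).$$
Here we used $e^t-1\le t+t^2e^{|t|}$ and $|\mathbb EX\mathbf 1_{\Omega^c}|^2=|\mathbb EX\mathbf 1_\Omega|^2\le\nu\varepsilon$.

The inequalities $\ln(1+\alpha+\beta)\le\ln(1+\beta)+\alpha/(1+\beta)$ and $\ln^2(1+\beta)\le\beta$ imply
$$(1+\alpha+\beta)\ln(1+\alpha+\beta)\le\alpha+2\alpha^2+2\beta+\beta\ln(1+\beta).$$
Integrating under $P_N$ gives $D\le\mathbb E[\mathbf 1_\Omega\ln(1+\beta(Y))]+O(\varepsilon/L)$. For $L\ge2$ we have $\beta(y)\le\nu e^{|y|^2/2}\le e^{|y|^2/2-L}$. Hence $D\le D_0+\nu\ln2+O(\varepsilon/L)$. ∎

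We turn to the theorem. From here on $N$ is scalar. We use two elementary identities:
$$\mathbb E\min(s+\sigma N,\theta)=\min(s,\theta)-\mathbb E(\sigma N-|s-\theta|)^+, \tag{10}$$
$$\min_z\big[\mathbb E(N-z)^++qz\big]=\varphi(z_q),\qquad z_q=-\Phi^{-1}(q). \tag{11}$$
The minimum in (11) is attained at $z_q$.

The function $W(\theta)=\min(b,\theta)-\mathbb E\min(S_E,\theta)$ is nondecreasing up to $b$, where it equals $2\kappa>0$, and nonincreasing afterwards. Its one-sided slopes at $b$ are $1-q$ and $-q$. So, uniformly for bounded $z$ as $\sigma\downarrow0$,
$$W(b+z\sigma)-\sigma\,\mathbb E(N-|z|)^+=2\kappa-\sigma\big[\mathbb E(N-z)^++qz\big]+o(\sigma). \tag{12}$$

### Achievability

Put $L=\ln(1/P)$, $\sigma=b\sqrt{2/L}$ and $\theta=b+z_q\sigma$. Take $V=X=F_\theta$, with $\Delta$ the larger solution of $p_\theta=P$. Then $\Delta^2\sim2L/b$, so $2\sqrt b/\Delta\sim\sigma$.

Apply the lower bound of Lemma 2 to Bob and the upper bound to Eve. By (10)–(12), the rate is at least $\frac P2[2\kappa-\sigma\varphi(z_q)-o(\sigma)]$, as required.

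### Converse

*Step 1: removing $V$.* Fix $\bar s>b$ with $W(\bar s)>0$. Put $\bar S=\min(S_E,\bar s)$ and $\bar W(\theta)=W(\min(\theta,\bar s))$.

For $a\le\theta$ we have $W(\theta)-W(a)\le\bar W(\theta)$. Indeed, if $a\le\bar s$, then $W(a)\ge0$ and $W\le\bar W$. If $a>\bar s$, the left side is nonpositive. By (4), every pair of power $p$ therefore satisfies
$$\langle J\rangle\le\frac12\int_0^p\bar W(b_t)\,dt=I_X(b)-\mathbb EI_X(\bar S).$$

*Step 2: small $p$.* Center $X$, which preserves $I_X$ and does not increase the power. Apply Lemma 3 to $\sqrt sX$ for $s\le\bar s$, with $\varepsilon=\bar sdp$ and $L=\ln(1/\varepsilon)$. Write each nonzero value of $|X|^2$ as $2L/\theta$. By (10),
$$\langle J\rangle\le\frac p2\sup_{\theta>0}\Psi(\theta)^++O\Big(\frac{p\ln L}L\Big),$$
where
$$\Psi(\theta)=\bar W(\theta)-e(b,\theta)+\mathbb E\,e(\bar S,\theta),\qquad e(s,\theta)=\mathbb E\Big(\sqrt{2s\theta/L}\,N-|s-\theta|\Big)^+ .$$

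Let $\sigma=b\sqrt{2/L}$. Then $0\le e(s,\theta)=O(\sigma)$, uniformly in $s\le\bar s$ and $\theta>0$. This is immediate for $\theta\le2\bar s$. For larger $\theta$ it follows from $(x-c)^+\le x^2/(4c)$.

Also $\bar W(\theta)\le2\kappa-c_1\min(|\theta-b|,1)$ for some $c_1>0$. So there is a constant $K$ such that, for large $L$, we have $\Psi(\theta)\le2\kappa-\sigma$ whenever $|\theta-b|>K\sigma$.

For $\theta=b+z\sigma$ with $|z|\le K$, we have $e(b,\theta)=\sigma\mathbb E(N-|z|)^++o(\sigma)$. Moreover $\mathbb E\,e(\bar S,\theta)=o(\sigma)$ by dominated convergence, since $\mathbb P[\bar S=b]=0$. Both estimates are uniform in $z$. Since $\varphi(z_q)<1$, equations (11) and (12) give
$$\langle J\rangle\le p\Big(\kappa-\frac{c_0+o(1)}{\sqrt{\ln(1/p)}}\Big)\quad\text{as }p\to0,\qquad c_0=\frac{b\,\varphi(z_q)}{\sqrt2}. \tag{13}$$

*Step 3: time sharing.* By Lemma 1, $m_X(s)\le p/(1+ps)$. For any fixed $p_0>0$ and all $p\ge p_0$, it follows that
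$$\langle J\rangle\le\frac p2\int_0^b\frac{w(s)}{1+p_0s}\,ds=p(\kappa-\delta_0),\qquad\delta_0>0. \tag{14}$$
Fix $0<c<c_0$ and now let $L=\ln(1/P)$. For small $P$, (13) and (14) give $\langle J\rangle\le p(\kappa-c/\sqrt L)$ for all $p\ge P/L$. For $p<P/L$, (4) gives $\langle J\rangle\le\kappa P/L$. Averaging over $Q$ yields
$$C_s(P)\le P\big(\kappa-c/\sqrt L+\kappa/L\big).$$
Let $c\uparrow c_0$. ∎

## Appendix F: Proof of Theorem 4

**Fact 2** [23]. *For fixed $s$ and $p$, $I_X(s)$ is continuous under weak convergence on the set of real inputs with $\mathbb EX^2\le p$.*

The function $W$ is unimodal, with $W(0)=0$ and $W(\infty)=b-\mathbb ES_E\ge0$. So (A) holds, and (5) gives $\langle J\rangle\le\langle I_X\rangle$ for every pair.

*Existence.* We may take $V=X$. By Carathéodory's theorem, three values of $Q$ suffice. Choose a maximizing sequence along which their probabilities converge.

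A component with probability $\alpha\to0$ contributes at most $\frac\alpha2\ln(1+bP/\alpha)\to0$. The other components have bounded power and converge weakly along a subsequence. Their rates converge by Fact 2 and dominated convergence. The limit meets the power constraint by Fatou's lemma.

*Discreteness.* By (2), for almost every value of $Q$ in an optimal scheme, the conditional input $X$ maximizes $\langle I_X\rangle-\lambda\mathbb EX^2$. Fix such an $X$.

Let $f$ be bounded with $\mathbb Ef(X)=0$. For small $\delta$, define $V\in\{\pm1\}$ by $\mathbb P[V=\pm1|X]=(1\pm\delta f(X))/2$. The two conditional laws of $X$ have average power $\mathbb EX^2$. Maximality therefore gives $\langle J\rangle\ge0$ for this pair.

Choose $s>b$ with $\nu=\mathbb P[S_E\ge s]>0$. Since $J$ is nonnegative and nondecreasing, $J(b)\ge\nu J(s)$. Let $Y_t$ be the output at gain $t$, coupled so that $Y_b=\sqrt{b/s}\,Y_s+\sqrt{1-b/s}\,N'$. We have $J(t)=\frac{\delta^2}2\|\mathbb E[f(X)|Y_t]\|_2^2+O(\delta^4)$. Letting $\delta\to0$ gives
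$$\big\|\mathbb E[h(Y_s)|Y_b]\big\|_2^2\ge\nu\,\|h(Y_s)\|_2^2 \tag{15}$$
for $h(Y_s)=\mathbb E[f(X)|Y_s]$. Since $\nu\le1$, this remains true when a constant is added to $f$.

Suppose that the support of $X$ has a finite accumulation point. We use the identity theorem, as in [24], to show that these functions $h$ are dense in $L^2(P_{Y_s})$. If $h_0$ is orthogonal to all of them, then $\psi(x)=\mathbb Eh_0(\sqrt sx+N)$ vanishes $P_X$-almost everywhere.

The density of $Y_s$ is at least $c\,\varphi(y)e^{-K|y|}$ for some $c,K>0$. By Cauchy–Schwarz, $\int|h_0(y)|\varphi(y)e^{t|y|}dy<\infty$ for all $t$. Thus $\psi$ is entire. It vanishes on the support of $X$, and hence everywhere. Uniqueness of the Laplace transform gives $h_0=0$.

So (15) holds for every $h\in L^2(P_{Y_s})$, real or complex. Take $h(y)=e^{i\xi y}$. The right side equals $\nu$. As $\xi\to\infty$, the left side tends to zero by the Riemann–Lebesgue lemma and dominated convergence, because $Y_s$ has a conditional density given $Y_b$. This is a contradiction. ∎

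## Appendix G: Proof of Proposition 2

After rescaling, Eve's strong state shows $\tilde X=X+N_0$. Bob's two nonzero states show $Y_i=\tilde X_i+N_i$ for $i=1,2$. Eve's weak state shows $Y'=\tilde X+\sqrt{3/2}\,N'$.

*Bob is not degraded.* Suppose that a degrading kernel exists. Let $\psi(y')$ be the probability that it maps Eve's weak state with output $y'$ to Bob's first state with output in a fixed bounded set.

Send $x=(t,0)$ with $t\to\infty$. This event has probability at most $e^{-t^2/4+O(t)}$ for Bob. Unless $\psi=0$ almost everywhere, the simulation gives it probability at least $e^{-t^2/5-O(t)}$. Hence $\psi=0$ almost everywhere, for every bounded set.

The same argument applies to Bob's second state. Eve's weak state must therefore be mapped to Bob's zero state. This is impossible because $\frac38>\frac14$.

*The capacity is zero.* Let $\tilde X$ have any law and let $\|f(\tilde X)\|_2=1$. Put
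$$f_i(Y_i)=\mathbb E[f|Y_i],\qquad\delta=2-\|f_1\|_2^2-\|f_2\|_2^2,\qquad\Pi=\|\mathbb E[f|Y']\|_2^2 .$$
The likelihood ratio of $\mathcal N(0,\frac32)$ to $\mathcal N(0,1)$ has second moment $K=2/\sqrt3$ under the latter.

Let $h(y_1,y_2)$ be the median of $0$, $f_1(y_1)$ and $f_2(y_2)$. Then $h^2\le|f_1f_2|$. Conditional independence given $\tilde X$ and Cauchy–Schwarz give
$$\mathbb Eh(Y')^2\le K\,\mathbb E\prod_{i=1}^2\mathbb E[f_i(Y_i)^2|\tilde X]^{1/2}\le K .$$
Since $h$ lies between $f_1$ and $f_2$, we also have $\|h(Y_1,Y_2)-f\|_2^2\le\delta$.

Let $r$ be the product of the likelihood ratios at $N_1$ and $N_2$. It is independent of $\tilde X$, with mean $1$ and second moment $K^2$. Therefore
$$\sqrt{K\Pi}\ge\mathbb E[f\,h(Y')]=\mathbb E[f\,h(Y_1,Y_2)\,r]\ge1-K\sqrt\delta .$$
By Cauchy–Schwarz, $1\le(K^2+K)(\delta+\Pi)\le3(\delta+\Pi)$. By homogeneity, every $f\in L^2$ thus satisfies
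$$\tfrac38\|\mathbb E[f|Y_1]\|_2^2+\tfrac38\|\mathbb E[f|Y_2]\|_2^2\le\tfrac58\|f\|_2^2+\tfrac38\|\mathbb E[f|Y']\|_2^2. \tag{16}$$

We pass to mutual information by the $\chi^2$ criterion for the less noisy order [25]. For laws $\mu_0,\mu_1$ of $\tilde X$, let $\mu_t=(1-t)\mu_0+t\mu_1$ and $f^{(t)}=d(\mu_1-\mu_0)/d\mu_t$. For any channel, the divergence of the output law under $\mu_1$ from that under $\mu_0$ equals
$$\int_0^1(1-t)\,\big\|\mathbb E_{\mu_t}[f^{(t)}\mid\text{output}]\big\|_2^2\,dt .$$
By (16), Bob's divergence averaged over his state never exceeds Eve's. Hence every scheme has nonpositive rate. The converse in Appendix A applies unchanged, so the secrecy capacity is zero. ∎

## References

[1] E. Kubischta, P. Pavlicek, and S. Karmakar, "Semantic security on wiretap channels using universal hashing with fading applications," arXiv:1903.08822, 2019.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

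[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[4] M. Bellare, S. Tessaro, and A. Vardy, "Semantic security for the wiretap channel," *CRYPTO*, 2012.

[5] Y. Liang, H. V. Poor, and S. Shamai, "Secure communication over fading channels," *IEEE Trans. Inf. Theory*, 2008.

[6] M. Bloch and J. N. Laneman, "Exploiting partial channel state information for secrecy over wireless channels," *IEEE J. Sel. Areas Commun.*, 2013.

[7] P.-H. Lin and E. Jorswieck, "On the fast fading Gaussian wiretap channel with statistical channel state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, 2016.

[8] P.-H. Lin, E. Jorswieck, R. Schaefer, M. Mittelbach, and C. Janda, "On stochastic orders and fading multiuser channels with statistical CSIT," arXiv:1712.03692, 2017.

[9] C. Leroy, T. Arbi, B. Geller, and O. Rioul, "On the optimum secrecy outage probability and ergodic secrecy rate over wireless channels," arXiv:2604.22587, 2026.

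[10] P. K. Gopala, L. Lai, and H. El Gamal, "On the secrecy capacity of fading channels," *IEEE Trans. Inf. Theory*, 2008.

[11] Z. Li, R. Yates, and W. Trappe, "Achieving secret communication for fast Rayleigh fading channels," *IEEE Trans. Wireless Commun.*, 2010.

[12] M. El-Halabi, T. Liu, and C. Georghiades, "Secrecy capacity per unit cost," *IEEE J. Sel. Areas Commun.*, 2013.

[13] M. C. Gursoy, "Secure communication in the low-SNR regime," arXiv:0910.4128, 2009.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[15] D. Tse and R. Yates, "Fading broadcast channels with state information at the receivers," *IEEE Trans. Inf. Theory*, 2012.

[16] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, 2002.

[17] G. Reeves, J. Xu, and I. Zadik, "All-or-nothing phenomena: From single-letter to high dimensions," *IEEE CAMSAP*, 2019.

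[18] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.

[19] S. Sreekumar, A. Bunin, Z. Goldfeld, H. Permuter, and S. Shamai, "The secrecy capacity of cost-constrained wiretap channels," arXiv:2004.04330, 2020.

[20] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[21] M. Abramowitz and I. Stegun, *Handbook of Mathematical Functions*, 1964.

[22] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, 2011.

[23] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, 2012.

[24] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, 1971.

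[25] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, 2018.
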